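# Unaffordable Equations for Neutral Terms

Claude

*Autonomous unpublished manuscript*

### Which Linear List Laws Can Join Fold Fusion in a Decidable Equality

**Abstract.** Allais, McBride and Boutillier decide the equality of a simply typed λ-calculus with lists modulo monoid, functor and fusion laws. Their method cannot accommodate n + 1 = 1 + n. Could a better one? We show that none can: every consistent theory containing this equation and the fusion of a fold with an append is undecidable.

The obstruction yields a classification. Consider the fold-free laws which are linear, in that they do not repeat a stuck list. At all higher types, those that can hold polymorphically in a consistent decidable extension of their theory are exactly those it already proves. The same is true of an extension with the list monad, which proves n · 0 = 0 and for which we give a decision procedure. We also exhibit a ν-rule, the map-iterate law, that no consistent decidable extension can contain.

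## 1. Introduction

A programmer who has been granted a few extra definitional equations will soon ask for more. Allais, McBride and Boutillier [1] grant her the seven in Table 1. These are *ν-rules*: each relates two neutral terms stuck on the same variable, the *nut*, and holds by a plain structural induction on that variable.

```
ν1  xs ++ []              =  xs
ν2  (xs ++ ys) ++ zs      =  xs ++ (ys ++ zs)
ν3  map id xs             =  xs
ν4  map f (map g xs)      =  map (f ∘ g) xs
ν5  map f (xs ++ ys)      =  map f xs ++ map f ys
ν6  fold c n (map f xs)   =  fold (c ∘ f) n xs
ν7  fold c n (xs ++ ys)   =  fold c (fold c n ys) xs
```
*Table 1. ν-rules*

The same authors turn down three further requests: x + y = y + x, x + suc y = suc (x + y) and x · 0 = 0. Each can make a stuck term reveal a constructor, so it does not fit an algorithm which rearranges neutrals after evaluation has finished.

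That objection concerns one algorithm, and other algorithms exist. Strub's Coq Modulo Theory [15], for instance, decides conversion modulo Presburger arithmetic. We therefore ask a question that mentions no algorithm: **which further laws belong to some consistent decidable equality containing Table 1?** We call such laws *affordable*. An implementer may add any other equations she finds convenient, so an unaffordable law cannot be rescued by completion or by a cleverer notion of normal form.

To express multiplication we also consider the list monad, with the laws of Table 2. Numbers are lists of units, addition is append, and x · 0 = 0 is an instance of μ4.

```
μ1  map f xs              =  xs >>= λy. [f y]
μ2  (xs ++ ys) >>= k      =  (xs >>= k) ++ (ys >>= k)
μ3  (xs >>= k) >>= k'     =  xs >>= λy. (k y >>= k')
μ4  xs >>= λy. []         =  []
μ5  fold c n (xs >>= k)   =  fold (λy r. fold c r (k y)) n xs
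```
*Table 2. μ-rules*

We prove three things.

1. Tables 1 and 2 together are decidable, so x · 0 = 0 is affordable.
2. No consistent decidable theory contains both ν7 and n + 1 = 1 + n, so the other two requests are not. There is even an unaffordable ν-rule.
3. A *linear* law (fold-free, with no repeated stuck list; see Section 2) is affordable at all its type instances only if it already follows from Table 1. The same holds with both tables in place of the first.

Thus, among linear laws for map and append, the selection made in [1] cannot be enlarged. Many true laws lie outside it, and each of them destroys decidability.

**Contents.** Section 2 fixes the calculus. Section 3 isolates the obstruction, Section 4 decides the monad laws, and Section 5 proves the classification. We then carry the negative results over to type theory (Section 6) and to some laws which are not linear (Section 7).

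## 2. Our Setting

**Types and terms.** We use the calculus of [1], optionally extended with a bind operator.

```
σ, τ ::= αᵢ | unit | σ × τ | σ → τ | list σ
t, u ::= x | λx. t | t u | () | (t, u) | π₁ t | π₂ t | [] | t :: u
       | map f xs | xs ++ ys | fold c n xs | xs >>= k
```

Typing is as usual. We write ≃ for the congruence generated by β for functions and pairs and by the following δι-rules.

```
map f []    = []     map f (a :: xs)    = f a :: map f xs
[] ++ ys    = ys     (a :: xs) ++ ys    = a :: (xs ++ ys)
fold c n [] = n      fold c n (a :: xs) = c a (fold c n xs)
[] >>= k    = []     (a :: xs) >>= k    = k a ++ (xs >>= k)
```

**Judgmental equality.** The theory ν, written ≡ν, concerns terms without bind. It is generated by βδι, the η-rules for functions, pairs and unit, and Table 1. The theory μ, written ≡μ, concerns all terms and adds Table 2. From μ4 and μ5 we get

```
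μ6  fold (λy r. r) n xs  =  n
```

**Numbers.** Let N = list unit, 0 = [] and suc m = () :: m. We identify natural numbers with numerals and define

```
m + n = m ++ n            iter f a m = fold (λ_. f) a m
m · n = m >>= λ_. n       len xs     = map (λ_. ()) xs
                          rep m a    = map (λ_. a) m
```

Addition is a monoid in ν. In μ, multiplication is a monoid too, 0 is absorbing, and (m + m′) · n ≡μ m · n + m′ · n. With iteration and pairs, every primitive recursive function is represented on numerals, up to ≃, by a closed term.

We shall need to read a list whose end is stuck. Every type without base types has a closed inhabitant d, and for such element types we define

```
split l = fold (λx r. (x :: π₁ r, π₁ r)) ([], []) l
tail l  = π₂ (split l)
nthⱼ l  = fold (λx r. x) d (tailʲ l)
```

Since tail (a :: l) ≃ π₁ (split l) and π₁ (split (a :: l)) ≃ a :: π₁ (split l), we have nthⱼ (a₀ :: … :: aⱼ :: l) ≃ aⱼ for arbitrary terms a₀, …, aⱼ, l.

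**Definition (Affordable law).** A *theory* is a typed congruence which contains βδι and is closed under weakening and substitution. It is *consistent* if it does not identify the closed terms 0 and 1. Let B be ν or μ. An equation is *affordable over* B if some consistent decidable theory contains B and every instance of the equation obtained by substituting types for base types.

A consistent theory keeps all numerals apart, because equality tests are primitive recursive. An inconsistent one identifies any a and b of the same type, as iter (λ_. b) a shows.

**Standard forms.** Both ν and μ have η-long standard forms, taken up to α-equivalence, in the following grammar. A neutral n counts as a value v only at base type.

```
n ::= x | n v | π₁ n | π₂ n | fold v v n
v ::= n | () | (v, v) | λx. v | l
l ::= [] | v :: l | ⟨y ← n; l₁⟩ l₂        with l₁ ≠ []
```

The *generator* ⟨y ← n; l₁⟩ l₂ stands for (n >>= λy. l₁) ++ l₂. In ν the body l₁ is always a singleton [v], and the generator stands for map (λy. v) n ++ l₂.

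The main result of [1] is a computable function norm from terms to these standard forms, such that t ≡ν norm t, and t ≡ν u if and only if norm t = norm u. Section 4 supplies the same for μ.

**Linear laws.** Consider a standard form without folds, with distinct names for its bound variables. The *head* of a neutral of base or list type is its nut together with the sequence of projections in its spine. Such a neutral is determined by its head h and its arguments, so we write it h(v₁, …, vₘ).

A *forest* is a finite sequence of trees. A tree is either a leaf • or a labelled node h[F], where F is a nonempty forest. The *skeleton* of a list form is the forest given by

```
sk []                        = the empty forest
sk (v :: l)                  = •  sk l
sk (⟨y ← h(v₁,…,vₘ); l₁⟩ l₂) = h[sk l₁]  sk l₂
```

The *entries* of a list form are the values that its skeleton forgets: the elements at the leaves and the arguments of the heads.

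**Definition (Linear law).** A standard form is *linear* if it contains no fold and, for every list form l in it, the heads labelling sk l are pairwise distinct and do not occur in the entries of l. An equation is linear if the standard forms of its two sides are.

There is no restriction on types, on heads of base type, or on reusing a head in separate entries.

**Example.** The laws ν1–ν5 and the three rejected requests are linear. So are

```
a :: rep z a   = rep z a ++ [a]         x · y     = y · x
len (xs ++ ys) = len (ys ++ xs)         g (x + 1) = g (1 + x)
```

The skeletons of x · y and y · x are x[y[•]] and y[x[•]]. The law x · 2 = x + x is not linear.

## 3. Logging Machinery

Induction is known to spoil decidability. Friedman [9] showed that the identities provable in primitive recursive arithmetic without induction form a recursive set, and that finitely many further identities make this set complete r.e. Okada and Scott [12] showed that the typed λ-calculus with uniqueness of iteration is undecidable. More recently, Bojańczyk, Fabiański and Stefański [6] proved that extensional equivalence is undecidable at higher types for a list calculus with sums, case analysis, map and concat.

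We need an obstruction weak enough to follow from every missing linear law, and robust enough to survive in every consistent extension. Robustness comes from the classical method of inseparable sets. Let

H₀ = {e | φₑ(e) = 0} and H₁ = {e | φₑ(e) = 1}.

A set containing H₀ and disjoint from H₁ is not recursive. If it is r.e., it is creative and hence many-one complete [13, Chapters 7 and 11]. Our other ingredient is a machine which logs its past, as in Bennett's reversible simulation [3].

Fix a primitive recursive pairing ⟨e, t⟩ and define a primitive recursive function next which fixes 0 and 1. It sends 2 + ⟨e, t⟩ to i if φₑ(e) halts within t steps with value i ∈ {0, 1}, and to 2 + ⟨e, t+1⟩ otherwise. Let bad send 1 to 1 and all other numbers to 0. Using the same names for terms representing these functions, put State = list N × N and

```
step = λp. (bad (π₂ p) :: π₁ p, next (π₂ p))   : State → State
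out  = λp. bad (π₂ p)                          : State → N
outₖ = λp. nthₖ₋₁ (π₁ p)                       : State → N     (k ≥ 1)

startₑ = ([], 2 + ⟨e, 0⟩)          idle = ([], 0)
```

**Lemma 3.1.** The machine has the following properties.

1. For a variable p and all k ≥ 1, outₖ (stepᵏ p) ≃ out p.
2. If e ∈ H₀, then stepᵏ startₑ ≃ stepᵏ idle for all large k.
3. If e ∈ H₁, then out (stepᵏ startₑ) ≃ 1 and out (stepᵏ idle) ≃ 0 for all large k.

*Proof.* Writing c for π₂ p, an induction on k ≥ 1 gives

```
stepᵏ p ≃ (bad (nextᵏ⁻¹ c) :: … :: bad c :: π₁ p,  nextᵏ c)
```

The first claim follows. If e ∈ H₀, the run from startₑ reaches 0 and never visits 1. For large k, both terms in the second claim therefore compute to a log of k zeros paired with 0. If e ∈ H₁, the run reaches 1 and stays there, whereas the run from idle stays at 0. ∎

The first property holds of a *variable*, hence also of a stuck fold. It lets us place any number of steps after such a fold. If those steps can then cross the fold, they arrive at a closed state and start computing.

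Call a term z : N ⊢ w : N *unbounded* if its instances at numerals compute to arbitrarily large numerals.

**Theorem 3.2.** Let T be a consistent theory. Suppose that, for some unbounded w and some d ≥ 1, it contains the equation

```
stepᵈ (iter step a w) = iter step (stepᵈ a) w
```

in the variables a and z. Then T is undecidable. If T is r.e., it is many-one complete.

*Proof.* Let P(a) = out (iter step a w). For every positive multiple k of d, Lemma 3.1(1) and k/d uses of the hypothesis give, in T,

```
P(a) = outₖ (stepᵏ (iter step a w)) = outₖ (iter step (stepᵏ a) w)
```

If e ∈ H₀, take k large. Lemma 3.1(2) shows that T contains P(startₑ) = P(idle).

If e ∈ H₁, substitute for z a numeral which makes w large. By Lemma 3.1(3) the same equation becomes 1 = 0, so T does not contain it.

The set of e for which T contains P(startₑ) = P(idle) thus includes H₀ and avoids H₁. ∎

**Corollary 3.3.** No consistent decidable theory contains ν7 and an equation w + d = d + w, where w is unbounded and d is a positive numeral. In particular, none contains ν7 and z + 1 = 1 + z.

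*Proof.* By ν7, iter step a (w + d) equals iter step (stepᵈ a) w. By computation, iter step a (d + w) equals stepᵈ (iter step a w). ∎

Preserving the nut offers no protection. The first z elements of an orbit are given by

```
orbit f a z = fold (λ_ r. a :: map f r) [] z
```

They satisfy the finite version of the familiar *map-iterate law* [10]:

```
map f (orbit f a z) = orbit f (f a) z
```

This is a ν-rule. Both sides are stuck on z, and both compute to [] at 0. At suc z they compute to f a :: map f X, where X is the corresponding side of the induction hypothesis.

**Theorem 3.4.** No consistent decidable theory contains ν4 and the map-iterate law.

*Proof.* Let Q(a) = map out (orbit step a z). Lemma 3.1(1), applied under a λ, replaces out by outₖ ∘ stepᵏ. Using ν4 and then the map-iterate law, k times each, we get

```
Q(a) = map outₖ ((map step)ᵏ (orbit step a z))
     = map outₖ (orbit step (stepᵏ a) z)
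```

So the theory contains Q(startₑ) = Q(idle) when e ∈ H₀. When e ∈ H₁, substituting k + 1 for z and applying nthₖ turns this equation into 1 = 0 for large k. We conclude as before. ∎

**Remark.** Oriented from left to right, the map-iterate law forms a critical pair with ν4 which does not converge, so the criteria proposed in [1, Section 6] reject it. Theorem 3.4 shows that no further rules can repair the pair while keeping equality consistent and decidable.

## 4. Deciding the Monad Laws

We use normalization by evaluation, due to Berger and Schwichtenberg [4], in the presheaf form of Altenkirch, Hofmann and Streicher [2]. Generators nested in concatenations are familiar from Wong's normal forms for collection queries [16]. The treatment of stuck folds follows [1]. What we add is a pair of tests, made during evaluation, which account for μ4 and μ6.

**Definition (Model).** Each type σ denotes a presheaf M(σ) on contexts and their inclusions. Base types denote their standard neutrals. Unit, products and arrows denote the terminal presheaf, products and exponentials, so semantic functions commute with weakening. The elements of M(list σ) in context Γ are generated by

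```
L ::= [] | A :: L | ⟨y ← n; L₁⟩ L₂
```

Here A is in M(σ) at Γ, and n is a standard neutral of some type list τ in Γ. The body L₁ is a semantic list other than [] in the context Γ, y : τ.

Weakening acts structurally and preserves the *size* of a list, by which we mean the number of these constructors. We leave weakenings implicit.

**Definition (Reify and reflect).** Reification ↓ and reflection ↑ are defined together by induction on types. Both are the identity at base types and trivial at unit. At the other types they are:

```
↓(A, A') = (↓A, ↓A')                       ↑n = (↑(π₁ n), ↑(π₂ n))
↓F       = λx. ↓(F (↑x))                   ↑n = λA. ↑(n (↓A))
↓L       = L with each element reified     ↑n = ⟨y ← n; [↑y]⟩ []
```

**List primitives.** On [] and ::, the semantic append, bind and fold follow their δι-rules. Map is defined from bind by μ1. On generators we put:

```
(⟨y ← n; L₁⟩ L₂) ++ L'     = ⟨y ← n; L₁⟩ (L₂ ++ L')

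(⟨y ← n; L₁⟩ L₂) >>= K     = L₂ >>= K                       if L₁ >>= K is []
                           = ⟨y ← n; L₁ >>= K⟩ (L₂ >>= K)   otherwise

fold C E (⟨y ← n; L₁⟩ L₂)  = R                              if b is ↓↑r
                           = ↑(fold (λy r. b) (↓R) n)       otherwise
    where r is fresh,  R = fold C E L₂,  b = ↓(fold C (↑r) L₁)
```

These are recursions on size. Weakening is injective on standard forms and preserves the outermost constructor of a list, so it does not change the outcome of either test. By induction on size, all the primitives commute with weakening.

We thus have the usual evaluation of terms in a cartesian closed category. Define norm t by evaluating t in the environment x ↦ ↑x and reifying. The clauses form a terminating functional program whose only tests are for [] and for equality of standard forms, so norm is computable.

### 4.1 Soundness

**Definition (Logical relation).** We define t ◁ A by induction on types. At base types it means t ≡μ A, and at unit it always holds. At products it relates the projections. At arrows it asks that related arguments give related results in every extended context. At lists it is inductive:

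- t ◁ [] if t ≡μ [];
- t ◁ A :: L if t ≡μ a :: t′ with a ◁ A and t′ ◁ L;
- t ◁ ⟨y ← n; L₁⟩ L₂ if t ≡μ (n >>= λy. t₁) ++ t₂ with t₁ ◁ L₁ and t₂ ◁ L₂.

The relation is closed under weakening and under ≡μ on the left.

**Lemma 4.1.** For every standard neutral n we have n ◁ ↑n. If t ◁ A, then t ≡μ ↓A.

*Proof.* We use simultaneous induction on types, with the η-rules at unit, products and arrows. At lists, the first claim uses n ≡μ (n >>= λy. [y]) ++ [], which follows from ν3, μ1 and ν1. The second is an inner induction on the semantic list. ∎

**Proposition 4.2.** Every term satisfies t ≡μ norm t.

*Proof.* We show that the list primitives preserve ◁, by induction on the size of the list they inspect. The constructor cases follow from δι, and map reduces to bind. So let t ≡μ (n >>= λy. t₁) ++ t₂ with t₁ ◁ L₁ and t₂ ◁ L₂. For append, use ν2.

For bind, μ2 and μ3 give

```
t >>= k  ≡μ  (n >>= λy. (t₁ >>= k)) ++ (t₂ >>= k)
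```

The induction hypothesis applies to both inner binds. If L₁ >>= K is [], it gives t₁ >>= k ≡μ [], and μ4 removes the generator.

For fold, ν7 and μ5 give

```
fold c e t  ≡μ  fold (λy r. fold c r t₁) (fold c e t₂) n
```

The induction hypothesis and Lemma 4.1 give fold c r t₁ ≡μ b and fold c e t₂ ◁ R. If b is ↓↑r, then b ≡μ r, and μ6 reduces the right-hand side to fold c e t₂. Otherwise the right-hand side is convertible to the neutral being reflected, and Lemma 4.1 applies.

An induction on terms now shows that evaluation in related environments gives related results. The environment x ↦ ↑x is related to the identity substitution, so Lemma 4.1 concludes. ∎

### 4.2 Completeness

**Proposition 4.3.** If t ≡μ u, then norm t = norm u.

*Proof.* It suffices that every rule hold in the model. The βη-rules hold in any cartesian closed category, and δι and μ1 hold by definition. We prove ν1, ν2, ν3, ν7, μ2, μ3, μ4 and μ5, in this order, by induction on the size of the value of xs.

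The constructor cases are computations. For cons, μ2 uses ν2, μ3 uses μ2, and μ5 uses ν7. It remains to consider a generator ⟨y ← n; L₁⟩ L₂.

- For ν1, ν2, ν7 and μ2, both sides treat L₁ in the same way, and the induction hypothesis for L₂ concludes.
- For ν3, the new body is L₁ by induction. It is not [], so the generator is kept.
- For μ4, the new body is [] by induction, so the generator is dropped.
- For μ3, let K″ A = K A >>= K′. By induction, (L₁ >>= K) >>= K′ = L₁ >>= K″. If L₁ >>= K is [], then so is L₁ >>= K″, and both sides drop the generator. Otherwise both sides test the same body.
- For μ5, let C′ A R = fold C R (K A). By induction, fold C (↑r) (L₁ >>= K) = fold C′ (↑r) L₁. If L₁ >>= K is [], this value is ↑r, so the bind on the left and the fold on the right both drop the generator. Otherwise both folds compute the same b.

In the last four cases too, the tails agree by the induction hypothesis for L₂. Finally, ν4, ν5 and ν6 follow from μ1 together with μ3, μ2 and μ5 respectively. ∎

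**Corollary 4.4.** The theory μ is decidable and consistent.

*Proof.* By the two propositions, t ≡μ u if and only if norm t = norm u. The numerals 0 and 1 have different standard forms. ∎

**Example.** The stuck term x · 0 + 1 normalizes to 1. Revealing a constructor is therefore compatible with decidability.

## 5. Maximality

Throughout this section B is ν or μ, and ≡ is its equality. We show that every underivable linear law implies an equation of the kind forbidden by Corollary 3.3. We start with arithmetic and then reduce the general case to it.

### 5.1 Arithmetic laws

An *arithmetic forest* is a forest labelled by pairwise distinct variables of type N. It denotes a number:

```
⌜empty⌝ = 0       ⌜• G⌝ = 1 + ⌜G⌝       ⌜z[F] G⌝ = z · ⌜F⌝ + ⌜G⌝
```

When B is ν, we only allow nodes of the form z[•], and we read m · 1 as m.

**Lemma 5.1.** No consistent decidable theory contains B and an equation ⌜F⌝ = ⌜G⌝ between distinct arithmetic forests.

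*Proof.* We work in a consistent theory containing B and this equation, and find w and d as in Corollary 3.3.

Setting all variables to 1 shows that F and G have equally many leaves. Let z label a node of F with p leaves before it, k ≥ 1 below it and q after it. Setting the other variables to 1 turns ⌜F⌝ into p + z · k + q. Setting z to 0 as well shows that z also labels a node of G with k leaves below it. By symmetry the two forests have the same labels. For each label we obtain

```
p + z · k + q  =  p' + z · k + q'        where p + q = p' + q'
```

**Some variable moves.** Suppose that p ≠ p′ for some z, say d = p′ − p > 0. Then w = p + z · k + q′ is unbounded, and the equation reads w + d = d + w.

**No variable moves.** Otherwise each variable spans the same interval of leaves in both forests. A forest is determined by its number of leaves, these intervals, and the ancestor order among nodes spanning the same interval. Hence there are x and y spanning the same interval, with x above y in F and y above x in G. This can only happen when B is μ.

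Set y to 2 and all variables other than x and y to 1. We obtain

```
p + x · (2k) + q  =  V(x)        where V(x) = p + x · k + x · k + q       (∗)
```

Replacing x by z + 1 on the left adds 2k at the end. Replacing it by 1 + z adds 2k at the front. Here we only use μ2 and the fact that numerals commute with each other. So (∗) gives

```
V(z + 1) = V(z) + 2k            V(1 + z) = 2k + V(z)
```

On the other hand, k + V(z + 1) and V(1 + z) + k both expand to

```
p + k + z · k + k + z · k + k + q
```

Thus k + V(z) + 2k = 2k + V(z) + k. The unbounded term w = k + V(z) + k satisfies w + k = k + w. ∎

### 5.2 Laws at higher types

We now extract a difference between two standard forms by the technique of Böhm [5]. Statman [14] and Došen and Petrić [8] proved typed separation theorems, which show that βη is maximal among the consistent theories of the pure calculus closed under type substitution. Our situation differs in that the two terms may agree on every closed input. We therefore separate them into open numbers, to which Lemma 5.1 applies.

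We substitute list N for every base type, and leave this substitution implicit. Standard forms and heads still refer to the original types. A *probe* is a term, at the substituted types, all of whose free variables have type N.

**Definition (Assignment).** A *slot* is either a head h of list type, or a pair (h, j) of a head of base type and a natural number. An *assignment* fills finitely many slots with terms. A filling may mention variables of type N and variables a₁, …, aₘ standing for the arguments of the head. It has the list type of h in the first case, and type N in the second.

A substitution θ of probes *respects* an assignment when, for fresh a₁, …, aₘ:

- h(a₁, …, aₘ)θ ≃ b whenever the slot h is filled with b;
- nthⱼ (h(a₁, …, aₘ)θ) ≃ b whenever the slot (h, j) is filled with b.

Every assignment is respected by some substitution, which can be built one variable at a time. Follow the original type of the variable, abstracting at arrows, pairing at products and returning () at unit. On reaching a head of list type, return its filling, or [] if it has none. On reaching a head of base type, return an explicit list with the filling of (h, j) in position j and 0 in unfilled positions.

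**Lemma 5.2 (Separation).** Let s and t be distinct linear standard forms of type σ in context Γ, and let j be a natural number. There are an assignment 𝒜 for Γ, a probe O : σ → N and distinct arithmetic forests F and G such that:

1. 𝒜 fills only list heads occurring in s or t, and slots (h, i) with i ≥ j;
2. O (sθ) ≡ ⌜F⌝ and O (tθ) ≡ ⌜G⌝ for every θ respecting 𝒜.

*Proof.* We use induction on the size of s, for all Γ, σ, t and j. We write 𝒜′, O′, F′, G′ for the data given by the induction hypothesis. Unless stated otherwise, it is used at the same j, and the forests are passed on unchanged. The type σ cannot be unit.

**Product type.** The terms differ in some component i. Take 𝒜 = 𝒜′ and O = O′ ∘ πᵢ.

**Arrow type.** The terms are λx. s′ and λx. t′ with s′ ≠ t′. Choose a probe X respecting the part of 𝒜′ which concerns x. Let 𝒜 be the rest of 𝒜′, and take O = λg. O′ (g X).

**Base type.** Take O = nthⱼ. If the terms have different heads h and h′, fill (h, j) with 0 and (h′, j) with 1. Then F is empty and G is a single leaf.

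If they have the same head h, they differ in some argument i. Apply the induction hypothesis to these arguments at j + 1. The slot (h, j) is still free, and we extend 𝒜′ by filling it with O′ aᵢ.

**Lists.** Working from the outside in, rename the variables bound along the two skeletons, so that a generator with head h binds a fresh variable yₕ depending only on h. No clash arises, since the heads in each skeleton are distinct.

In each case below we start from an assignment which leaves the heads of both skeletons unfilled. For each such head h we choose a number mₕ and fill h with rep mₕ Yₕ. Here Yₕ is a probe respecting all the slots of yₕ, including those being filled at this stage. This is well founded, because the type of yₕ is a proper part of the type of the nut of h.

Let 𝒜 be the part of the resulting assignment which concerns Γ. Given θ respecting 𝒜, let θ′ extend it by yₕ ↦ Yₕ. Then θ′ respects the whole assignment. We shall use the equation

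```
len (⟨y ← rep m Y; l₁⟩ l₂)  ≡  m · len (l₁[Y/y]) + len l₂            (†)
```

where the generator is read as the term it stands for. In μ it follows from ν5, μ1, μ3 and ν1. In ν, where l₁ is a singleton, it follows from ν5, ν4, the η-rule for unit and ν3.

*The skeletons differ.* Start from the empty assignment, let the mₕ be distinct variables zₕ, and take O = len. By induction with (†), the lengths of sθ and tθ are ⌜F⌝ and ⌜G⌝, where F and G are the skeletons with each h renamed to zₕ.

If the skeletons agree, then some corresponding entries u and v differ. They are linear, and have the same type in the same extension of Γ. Apply the induction hypothesis to them and start from 𝒜′. By linearity no head of the skeleton occurs in u or v, so by (1) all these heads are unfilled. Two cases remain.

*The entries are elements.* Say they sit at leaf number i, counting from 0. Set every mₕ to 1. Then sθ and tθ compute to explicit lists whose elements in position i are uθ′ and vθ′. Take O = O′ ∘ nthᵢ.

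*The entries are arguments.* Say they are argument i of the head g, whose node has p leaves before it, k ≥ 1 below it and q after it. Choose O′ aᵢ as the number for g and 1 for every other head, and take O = len. By (†),

```
len (sθ)  ≡  p + O' (uθ') · k + q  ≡  p + ⌜F'⌝ · k + q
```

and likewise for t and G′. The last term equals ⌜F⌝, where F is obtained from F′ by replacing each leaf with k leaves, then adding p leaves in front and q behind. In μ this follows from μ2 and μ3, and in ν we have k = 1. This operation on forests is injective, so F differs from the forest G obtained in the same way from G′.

In every case, the only list heads we filled occur in s or t, and the only base slots have index at least j. This establishes (1). ∎

**Theorem 5.3 (Maximality).** Let B be ν or μ. A linear equation in the language of B is affordable over B if and only if it holds in B.

*Proof.* The theory B is closed under type substitution. It is consistent and decidable, by [1] for ν and by Corollary 4.4 for μ. So its own equations are affordable.

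If a linear equation does not hold in B, its two sides have distinct standard forms s and t. Consider a theory containing B and the instance of the equation at list N. By Lemma 5.2 it contains ⌜F⌝ = O (sθ) = O (tθ) = ⌜G⌝ for distinct arithmetic forests F and G. By Lemma 5.1 it is inconsistent or undecidable. ∎

**Example.** The four displayed laws at the end of Section 2 are true of finite lists, but in each the two standard forms differ. So x · y = y · x is unaffordable over μ, and the other three are unaffordable over ν.

## 6. Scaling up to Type Theory

Section 3 assumes nothing about how equality is decided, and it uses no η-rules. Its arguments apply to any type theory with functions, pairs, lists and their usual computation rules. They also apply when N is a primitive type, provided that ν7 is read as

```
iter f a (m + n) = iter f (iter f a n) m
```

**Type checking.** Suppose that such a theory has identity types and a conversion rule, that its typing is closed under substitution, and that no closed term proves 1 = 0. If it validates the equation of Theorem 3.2, its type checking is undecidable. Indeed, reflexivity proves P(startₑ) = P(idle) when e ∈ H₀. When e ∈ H₁ no term proves it, as substituting a large numeral shows. The same reasoning applies to Theorem 3.4.

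**Existing systems.** Coq Modulo Theory [15] makes n + 1 and 1 + n convertible, so it cannot also acquire the law displayed above at all types. Laurent, Lennon-Bertrand and Maillard [11] establish decidable type checking for a dependent theory with definitional functor laws for lists. That theory cannot also acquire the map-iterate law.

**Modularity.** Corbyn et al. [7] combine normalization by evaluation with solvers for algebraic structures. Corollary 3.3 limits any design of this kind. Numbers may form a commutative monoid, or they may act as a monoid on every type by iteration, but a consistent decidable equality cannot have both.

## 7. Further Unaffordable Laws

**Distributivity.** The theory μ distributes multiplication over a sum in its first argument. The other law, x · (y + y′) = x · y + x · y′, implies x · 2 = x + x. This is equation (∗) with p = q = 0 and k = 1, so both are unaffordable over μ. Every semiring axiom is now accounted for. The two commutativity laws and this distributivity law are each unaffordable over μ, and all the others hold in μ.

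**Reversal.** Let rev xs = fold (λx r. r ++ [x]) [] xs. At lists of units, the law len (rev xs) = len xs says rev z = z. As rev (1 + z) ≃ rev z + 1, it implies 1 + z = z + 1. It is therefore unaffordable over ν.

**Accumulators.** Tail-recursive iteration is given by loop f a z = iter (λk x. k (f x)) id z a. It satisfies loop f a (suc z) ≃ loop f (f a) z. Identifying loop with iter thus gives f (iter f a z) = iter f (f a) z. By Theorem 3.2 no consistent decidable theory does so, even one without any ν-rules.

## 8. Discussion

For linear laws, a type checker can tell whether a request is affordable over ν or μ simply by comparing standard forms. If they differ, no implementation can grant it at all types. An implementer who wants commutative arithmetic must therefore restrict fold fusion. Our proof uses ν7 for one step function on list N × N, and we do not know what happens if ν7 is confined to folds which return numbers.

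We have not classified the laws which repeat a stuck list. A small open case is x + 1 + x = x + x + 1. It lets a step cross the inner of two folds, but gives no evident way to cross the outer one, which the argument of Section 3 would need.

Our positive result is simply typed, and the proofs have not been mechanized. Since μ4 can reveal constructors, extending Section 4 to dependent types would mean allowing the computation of a weak-head normal form to call the equality test.
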